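# Maxima of partial sums over convex sets in high dimension and a convex regression estimator

Claude

*Autonomous unpublished manuscript*

Let $T_1,\dots,T_n$ be i.i.d. points of $R^d$, where $d\to\infty$ with $n$. Let $\{X_k\}$ be a stationary ergodic sequence with mean zero, independent of the points, and let $M_n$ be the largest sum of the $X_k$ over the points of a convex set. We treat spherically symmetric log-concave designs, and designs whose coordinates are i.i.d. with a positive Lipschitz density on $[0,1]$. For these we find numbers $\Gamma_n$ such that $M_n/n-\Gamma_nEX_1^+\to0$ a.s. The same numbers give the discrepancy over convex sets and the largest proportion of the sample in convex position. They fall from 1 to 0 when $n^{2/d}$ is of order $\sqrt d$ for the normal law and the cube, and of order $d$ for the ball. For nonzero errors, under second moment conditions, convex least squares is consistent in empirical mean square exactly when $\Gamma_n\to0$.

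*AMS 2020 subject classifications.* Primary 60F15; secondary 52A23, 60D05, 62G08.

*Key words and phrases.* Maxima of partial sums, convex sets, high dimension, floating bodies, convex regression.

## 0. Introduction

Let $T_1,\dots,T_n$ be independent points of $R^d$ with law $\mu$ and empirical measure $\mu_n$. Let $\{X_k\}$ be real random variables independent of the points. Following Smythe (1980), we suppose that one of two conditions holds:

(0.1) the $X_k$ are independent, $EX_k=0$, and $\int_0^\infty\sup_kP\{|X_k|\ge y\}\,dy<\infty$;

(0.2) $\{X_k\}$ is stationary and ergodic, and $EX_1=0$.

With $K$ ranging over the convex subsets of $R^d$, put

$$M_n=\sup_K\sum_{k\le n}X_k1_K(T_k),\qquad D_n=\sup_K|\mu_n(K)-\mu(K)|.\tag{0.3}$$

Let $L_n$ be the size of the largest subset of the sample in convex position.

Smythe studied such maxima because they govern the consistency of a shape-restricted least squares estimator. For convex sets, fixed $d$, and $\mu$ with a density, he deduced from Ranga Rao (1962) that $M_n/n\to0$. He then asked which limits between $0$ and $EX_1^+$ arise for other classes and laws. For fixed $d\ge3$, bounds for $D_n$ of order $n^{-2/(d+1)}$, up to logarithms, are given by Stute (1977) and by Kur, Dagan and Rakhlin (2019). Their constants depend on $d$, so they do not tell us when the strong law takes hold. We let $d$ grow and ask:

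(0.4) How large must $n$ be for $M_n/n$ to tend to zero, and what is the limit when it does not?

Write $\Psi(t)=2\Phi(t/2)-1$, where $\Phi$ is the standard normal distribution function. For identically distributed errors we show that $M_n/n=\Gamma_nEX_1^++o(1)$ a.s., and that $D_n$ and $L_n/n$ both equal $\Gamma_n+o(1)$ a.s. For three classical designs the answer is as follows.

| $\mu$ | $\Gamma_n$, up to $o(1)$ |
|---|---|
| nonsingular normal | $\Psi(\sqrt{d/2}\;n^{-2/d})$ |
| uniform on a cube | $\Psi(\kappa\sqrt d\;n^{-2/d})$, with $\kappa$ given by (1.2) |
| uniform on a ball | $1-\exp(-\tfrac12d\,n^{-2/d})$ |

Thus each of these designs produces every limit between $0$ and $EX_1^+$. The normal law and the cube need about $d^{d/4}$ observations, while the ball needs about $d^{d/2}$.

The closest work in growing dimension concerns the convex hull of the whole sample. For the cube and the normal law, the hull captures most of the mass after exponentially many observations (Dyer, Füredi and McDiarmid (1992); Pivovarov (2007)). Chen, Freilich, Servedio and Sun (2017) showed that $2^{cd}$ normal points are shattered by convex sets. The transition above comes much later. For the ball, Bonnet, Kabluchko and Turchi (2021) found the limiting volume of the hull, which gives the lower bound for $D_n$ in the last row.

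The main difficulty is an upper bound for all convex sets at once. Naszódi, Nazarov and Ryabogin (2020) approximate any convex body within a factor $1+\tau$ by a polytope with $(C/\tau)^{d/2}$ vertices. This can be used to locate the transition for spherical designs up to a factor $C^d$, which leaves the limit undetermined. For the cube the same argument requires $(Cd)^{d/2}$ observations.

In Section 1 we state the main theorem and reduce it to two propositions. Section 2 proves the geometric inequality on which the upper bound rests. Sections 3 and 4 treat spherical and product designs, and Section 5 treats regression.

## 1. The limit of $M_n/n$

Throughout, $d=d_n\to\infty$ and $\mu$ changes with $n$. The samples for different $n$ may be coupled in any way, provided they are jointly independent of $\{X_k\}$. We write $T$ for a point with law $\mu$, $B$ for the unit ball, sd for standard deviation, and TV for the largest difference between two laws on a Borel set. Put $\theta_n=\sqrt d\,n^{-2/d}$. We consider two kinds of design.

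**(S)** $\mu$ has a log-concave density that is invariant under rotations. In this case

$$\Gamma_n=Q(\tfrac12n^{-2/d}),\qquad Q(\tau)=\sup_{r>0}P\{r<|T|\le(1+\tau)r\}.\tag{1.1}$$

**(P)** The coordinates of $T$ are i.i.d. with a fixed density $f$, which is positive and Lipschitz on $[0,1]$ and zero elsewhere. In this case, with $h=-\int f\log f$,

$$\Gamma_n=\Psi(\kappa\theta_n),\qquad \kappa=\frac{e^{2h}}{4\pi e}\,\sup_\psi\frac{\exp\int f\log\psi''}{\operatorname{sd}_f(\psi)}.\tag{1.2}$$

The supremum is over $\psi\in C^2[0,1]$ with $\psi''>0$. It is finite by Lemma 4.1.

**THEOREM 1.1.** *Let $d\to\infty$, let $\mu$ satisfy* (S) *or* (P)*, and let $\{X_k\}$ satisfy* (0.1) *or* (0.2)*. Then almost surely*

$$\frac{M_n}n-\frac{\Gamma_n}n\sum_{k\le n}X_k^+\to0,\qquad D_n-\Gamma_n\to0,\qquad \frac{L_n}n-\Gamma_n\to0.$$

*Moreover, every measure carried by $n$ points differs from $\mu$ by at least $\Gamma_n/2-o(1)$ on some convex set.*

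The three quantities are affine invariants. For the standard normal law, $\sqrt{2d}\log(|T|/\sqrt d)$ is asymptotically standard normal. For the ball, $Q(\tau)=1-(1+\tau)^{-d}$. These facts give the table in Section 0.

Under (S) we scale so that $E|T|^2=d$. For a convex set $V$, define the *depth* of a point $z$ by

$$q_\mu(V,z)=\inf\{\mu(V\cap H):H\text{ a closed half-space containing }z\},$$

and likewise for any absolutely continuous measure. Depth increases with $V$ and vanishes off the interior of $V$. Put

$$W(\delta)=\sup_V\mu\{z\in V:q_\mu(V,z)<\delta\}.$$

For Lebesgue measure the set in braces is the wet part of Bárány and Larman (1988). For a differentiable convex function $g$, put $g(p\,|\,x)=g(p)-g(x)-\langle\nabla g(x),p-x\rangle$.

In the next two propositions (S) or (P) holds, and $n$ runs through a sequence along which $\theta_n\to\theta\in[0,\infty]$ and $\Gamma_n\to\Gamma$. They are proved in Sections 3 and 4.

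**PROPOSITION 1.2.** *If $\theta=\infty$ then $\Gamma=1$. If $\theta<\infty$ and $\varepsilon>0$, there are $\delta=\delta_n\in[d^{-2d},1]$ with $n\delta/d^3\to\infty$ and $\limsup W(\delta)\le\Gamma+\varepsilon$.*

**PROPOSITION 1.3.** *If $\Gamma>0$ and $\varepsilon>0$, there are differentiable convex functions $g$ on $R^d$ and numbers $r$ and $\Delta>0$, all depending on $n$, such that:*

(i) *$\mu\{x:g(p\,|\,x)\le\Delta\text{ for some }p\in\Pi\}\to0$, uniformly over sets $\Pi$ of at most $n$ points in the support of $\mu$;*

(ii) *$\liminf\mu\{r-\Delta<g\le r\}\ge\Gamma-\varepsilon$;*

(iii) *$\limsup\operatorname{sd}(g(T))/\Delta$ is finite, and is at most $\varepsilon$ if $\theta=\infty$.*

We pass from $W$ to the sample by a greedy procedure of the kind introduced for graphs by Kleitman and Winston (1982).

**LEMMA 1.4.** *Assume* (S) *or* (P)*. For large $d$ and $d^{-2d}\le\delta\le1$, there is a family of at most $\exp(d^3/\delta)$ pairs of sets $A\subset A'$, each with $\mu(A'\setminus A)\le W(\delta)+1/d$, such that every convex $K$ satisfies $A\subset\operatorname{int}K$ and $K\subset A'$ for some pair.*

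**PROOF.** We have $\mu(dB)\ge1-1/d$. One-dimensional projections of $\mu$ have densities at most 1 under (S) (see Section 3), and at most $\sqrt d(\max f)^d\le d^d$ under (P).

Let $s=d^{-4d}$. Let $\mathcal H$ consist of the half-spaces $\{\langle u,x\rangle\ge a\}$ with $u$ in an $(s/d)$-net of the unit sphere and $a\in s\mathbb Z\cap[-2d,2d]$. We can arrange that $\log|\mathcal H|=O(d^2\log d)$. Suppose a closed half-space $H$ meets $dB$. Rounding its normal and raising its threshold gives $H'\in\mathcal H$ such that $H'\cap dB\subset\operatorname{int}H$ and $(H\setminus H')\cap dB$ lies in a slab of width $4s$. This slab has measure at most $\delta/2$.

Given $K$, start with $V=dB$. As long as some $H'\in\mathcal H$ misses $K\cap dB$ and has $\mu(V\cap H')\ge\delta/2$, replace $V$ by $V\setminus H'$. There are at most $2/\delta$ steps, hence at most $\exp(d^3/\delta)$ possible final sets $V$. Put

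$$A=\{q_\mu(V,\cdot)\ge\delta\},\qquad A'=V\cup(dB)^c.$$

Then $K\subset A'$, and the bound on $\mu(A'\setminus A)$ holds. If $z\notin\operatorname{int}K$, some closed half-space $H\ni z$ has interior disjoint from $K$. Since the procedure has stopped, $\mu(V\cap H)<\delta/2+\delta/2$. Thus $z\notin A$. ∎

**PROOF OF THEOREM 1.1.** By the strong law, almost every realization $\{x_k\}$ of $\{X_k\}$ satisfies

$$\frac1n\sum_{k\le n}x_k\to0,\qquad\lim_{b\to\infty}\limsup_n\frac1n\sum_{k\le n}|x_k|1\{|x_k|>b\}=0.\tag{1.3}$$

Fix such a realization, so that expectations refer to the design alone. Moving one point changes $nD_n$ and $L_n$ by at most 1. It changes $M_n$ by at most $b$ if all $|x_k|\le b$. By the bounded differences inequality, Borel–Cantelli, and truncation using (1.3), each of $M_n/n$, $D_n$, $L_n/n$ is a.s. within $o(1)$ of its expectation. It therefore suffices to treat the expectations, and we may pass to a subsequence on which $\theta_n$ and $\Gamma_n$ converge.

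*Upper bounds.* These are trivial if $\Gamma=1$. Otherwise Proposition 1.2 and Lemma 1.4 give $e^{o(n)}$ pairs with $\mu(A'\setminus A)\le\Gamma+\varepsilon+o(1)$. By Hoeffding's inequality, the expected maximum of $|\mu_n-\mu|$ over all the sets $A$ and $A'$ is $o(1)$. This bounds $ED_n$. It also bounds $EL_n/n$, because points in convex position lie in $K\setminus\operatorname{int}K$, where $K$ is their hull. Finally,

$$\sum x_k1_K(T_k)\le\sum\bigl(x_k^+1_{A'}(T_k)-x_k^-1_A(T_k)\bigr).$$

For a fixed pair the right side has mean $\mu(A'\setminus A)\sum x_k^++\mu(A)\sum x_k$. By Hoeffding's inequality and truncation, its expected maximal deviation from the mean is $o(n)$. This bounds $EM_n$.

*Lower bounds.* We may suppose that $\Gamma>0$. Take $g,r,\Delta$ from Proposition 1.3 and put $\Sigma=\{r-\Delta<g\le r\}$. Let $I$ be the set of $k$ such that $g(T_j\,|\,T_k)>\Delta$ for all $j\ne k$. By (i), $P\{k\notin I\}\to0$. For $\beta\in[0,1]^n$, let $\phi$ be the maximum of $g$ and the affine functions

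$$x\mapsto g(T_k)+\langle\nabla g(T_k),x-T_k\rangle+\Delta\beta_k,\qquad k\in I.$$

The $k$th of these is below $g$ at every $T_j$ with $j\ne k$. So $\phi$ is convex and

$$\phi(T_k)=g(T_k)+\Delta\beta_k1\{k\in I\},\qquad k\le n.\tag{1.4}$$

Taking $\beta_k=1\{x_k<0\}$ and $K=\{\phi\le r\}$, we get

$$M_n\ge\sum x_k1\{g(T_k)\le r\}+\sum x_k^-1\{k\in I,\ T_k\in\Sigma\}.$$

By (ii) and (1.3), $EM_n\ge(\Gamma-\varepsilon)\sum x_k^+-o(n)$.

Next suppose that $\Pi\subset\{g\le r\}$, that $x\in\Sigma$, and that $g(p\,|\,x)>\Delta$ for all $p\in\Pi$. Then $\langle\nabla g(x),p-x\rangle<0$ on $\Pi$, so $x$ is outside the hull of $\Pi$. Hence the points $T_k\in\Sigma$ with $k\in I$ are in convex position, which gives the bound for $EL_n$.

Now let $K$ be the intersection of $\{g\le r\}$ with the support of $\mu$. Given any $n$ points, let $K_0$ be the hull of those in $K$. The sets $K$ and $K_0$ contain the same points, and by the preceding paragraph and (i),

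$$\mu(K)-\mu(K_0)\ge\Gamma-\varepsilon-o(1).$$

This proves the last assertion of the theorem. For the random sample $E\mu_n(K_0)=\mu(K)$, so it also gives the bound for $ED_n$. ∎

## 2. Caps of a convex set

Let $\nu=\operatorname{vol}/\operatorname{vol}(B)$. We shall often use the estimate

$$\operatorname{vol}(\sqrt d\,B)=(2\pi e)^{d/2}e^{-o(d)}\le(2\pi e)^{d/2}.$$

A cap of $B$ of small height $\tau$ has $\nu$-measure about $(2\tau)^{d/2}$. The next theorem shows that a convex subset of $B$ does essentially no worse at most of its points, provided the origin has depth $e^{-o(d)}$.

**THEOREM 2.1.** *Let $V\subset B$ be convex with $q_0=q_\nu(V,0)>0$. If $d^{-2}\le\tau\le d^{-1/3}$ and $\delta\ge d^{-2d}$, then*

$$\nu\Bigl\{x\in V:q_\nu\Bigl(V,\frac x{1+\tau}\Bigr)<\delta\Bigr\}\le e^{o(d)}\,\frac{\delta}{q_0}\,(2\tau)^{-d/2},$$

*where the term $o(d)$ depends on $d$ alone.*

The device of adding a normal vector to a point goes back to Dudley (1974). It is combined with a Santaló inequality by Naszódi, Nazarov and Ryabogin (2020). Depth and Laplace transforms are compared by Brazitikos and Chasapis (2024). The exact constant $2$ will come from a symmetrization together with the positive definiteness of the Gaussian kernel.

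**PROOF.** Let $V^\circ$ be the polar of $V$; it contains $B$. Meyer and Pajor (1990) proved that if a hyperplane divides a convex body $V$ in proportions $a$ and $1-a$, then it contains an interior point $z$ of $V$ with

$$\nu(V)\,\nu((V-z)^\circ)\le\frac1{4a(1-a)}.$$

The function $z\mapsto\nu((V-z)^\circ)$ is convex, so on some hyperplane through 0 it is smallest at 0. As in Meyer and Werner (1998), it follows that

$$\nu(V^\circ)\le1/q_0.\tag{2.1}$$

Put $\rho=\sqrt{2\tau}$. We may assume that $d$ is large and $\delta\le\rho^dq_0$. Let $A$ be the set of $z$ with $(1+\tau)z\in V$ and $q_\nu(V,z)<\delta$. Since $(1+\tau)^d=e^{o(d)}$, it suffices to bound $\nu(A)$.

For $z\in A$, choose a half-space that has $z$ on its boundary and cuts less than $\delta$ from $V$. To make the choice measurable, take the first suitable normal in a fixed dense sequence. The half-space does not contain 0, so it has the form $\{x:\langle y,x\rangle\ge1\}$, where $y=y(z)$ and $\langle y,z\rangle=1$.

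Every $x\in V$ has $\langle y,x\rangle\le1/(1-\rho)$. Otherwise the part cut off would contain $(1-\rho)x+\rho(V\cap\{\langle y,\cdot\rangle\ge0\})$, whose measure is at least $\rho^dq_0\ge\delta$. Hence

$$w(z):=z+y(z)\in\frac2{1-\rho}V^\circ.\tag{2.2}$$

The function $c(s)=\nu\{x\in V:\langle y,x\rangle-1\ge s\}$ is log-concave, positive near 0, and zero for $s>1$. So there is a $\lambda$ with $c(s)\le\min(1,\delta e^{-\lambda s})$ for all $s$. Since $c(-1)\ge q_0$, we have $\lambda\ge d\log(1/\rho)\ge\frac17d\log d$. Furthermore,

$$\int_Ve^{\lambda(\langle y,x\rangle-1)}\nu(dx)=\int_{-\infty}^1\lambda e^{\lambda s}c(s)\,ds\le\delta\,(1+\lambda+\log(1/\delta)).$$

Rounding $\lambda$ up multiplies the integrand on the left by at most $e$. Thus some integer $j\ge\frac17d\log d$ satisfies

$$\int_Ve^{j(\langle y(z),x\rangle-1)}\nu(dx)\le50j\delta.\tag{2.3}$$

Let $A_j$ be the set of $z\in A$ for which $j$ is the least such integer, and suppose that $\nu(A_j)>0$.

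Let $Z,Z'$ be independent and uniform on $A_j$, and put $j'=(1+\tau)j$. Restrict the integral in (2.3) to $(1+\tau)A_j$ and average over $z\in A_j$. This gives

$$50j\delta\ge\nu(A_j)\,e^{j\tau}\,E\exp\{-j'(1-\langle y(Z),Z'\rangle)\}.\tag{2.4}$$

We have

$$(1-\langle y(Z),Z'\rangle)+(1-\langle y(Z'),Z\rangle)=\langle y(Z)-y(Z'),Z-Z'\rangle\le\tfrac14|w(Z)-w(Z')|^2.$$

Put $\sigma^2=2/j'$. By symmetry and the inequality of arithmetic and geometric means, the expectation in (2.4) is at least

$$E\exp\{-|w(Z)-w(Z')|^2/4\sigma^2\}=(4\pi\sigma^2)^{d/2}\int\varphi^2\,dx.\tag{2.5}$$

Here $\varphi$ is the density of $w(Z)+\sigma G$, with $G$ an independent standard normal vector.

With probability at least $1/2$ we have $|\sigma G|\le\sigma\sqrt{2d}\le2\sqrt{7/\log d}$. By (2.2), $\varphi$ therefore gives mass at least $1/2$ to $(2+o(1))V^\circ$. By (2.1) this set has volume at most $e^{o(d)}(8\pi e/d)^{d/2}/q_0$. The Cauchy–Schwarz inequality now shows that (2.5) is at least $e^{-o(d)}q_0(d/ej)^{d/2}$. Hence, uniformly in $j$,

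$$\nu(A_j)\le e^{o(d)}\frac\delta{q_0}\,j\,e^{-j\tau}\Bigl(\frac{ej}d\Bigr)^{d/2}.$$

Put $\tau'=(1-1/d)\tau$. Then $e^{-j\tau'}(ej/d)^{d/2}\le(2\tau')^{-d/2}$ for every $j$, and $\sum_jje^{-j\tau/d}\le(d/\tau)^2\le d^6$. Summing over $j$ completes the proof. ∎

**COROLLARY 2.2.** *Fix $\eta\in(0,1)$ and $C_0<\infty$. For each $d$ let $\xi$ be a random vector in $R^d$ with density $p$. Suppose that*

(a) *$P\{\xi\in U\}\to1$, where $U=\{x:|x|\le e^\eta\sqrt d,\ p(x)\le e^{\eta d}(2\pi e)^{-d/2}\}$;*

(b) *$E\langle u,\xi\rangle^4\le C_0|u|^4$ and $\operatorname{TV}(\xi+u,\xi)\le C_0|u|$ for all $u\in R^d$.*

*Then, uniformly over convex sets $V$ and $d^{-2}\le\tau\le d^{-1/3}$,*

$$P\Bigl\{q_{\rm vol}\Bigl(V,\frac\xi{1+\tau}\Bigr)\ge(4\pi e\tau)^{d/2}e^{-4\eta d}\Bigr\}\ge P\{\xi\in V\}-o(1).$$

**PROOF.** We may assume that $V\subset e^\eta\sqrt d\,B$ and that $P\{\xi\in V\cap U\}\ge1/\log d$. By the centerpoint theorem of Rado (1946), there is a point $c$ such that every closed half-space $H\ni c$ has

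$$P\{\xi\in V\cap U\cap H\}\ge\frac1{(d+1)\log d}.$$

By (b), $|c|^4\le C_0(d+1)\log d$. So $V$ lies in a ball $B'$ centered at $c$ with volume $(2\pi e)^{d/2}e^{\eta d+o(d)}$.

Let $\nu'=\operatorname{vol}/\operatorname{vol}(B')$. On $U$ the law of $\xi$ is at most $e^{2\eta d+o(d)}\nu'$. In particular $q_{\nu'}(V,c)\ge e^{-2\eta d-o(d)}$. In units of $\nu'$, the required depth is $\delta=(2\tau)^{d/2}e^{-5\eta d+o(d)}$.

Apply Theorem 2.1 in $B'$ with origin $c$. The probability that $\xi\in V\cap U$ while

$$c+\frac{\xi-c}{1+\tau}=\frac{\xi+\tau c}{1+\tau}$$

has less than the required depth is at most $e^{(2+2-5)\eta d+o(d)}=o(1)$. Since $\tau|c|\to0$, condition (b) lets us replace $\xi+\tau c$ by $\xi$ in the resulting probability bound. ∎

## 3. Spherical designs

Assume (S), and put $R=|T|$ and $\tau_n=\frac12n^{-2/d}$. We use the following known facts.

A log-concave law on the line with standard deviation $s$ has density at most $1/s$ and fourth central moment at most $Cs^4$ (see Lovász and Vempala (2007), Section 5). This applies to $R$ and to the projections of $T$. Bobkov (2003) showed that $\operatorname{Var}R\le(ER)^2/d\le1$. Hence $R=\sqrt d+O_P(1)$, and $\theta=\infty$ implies $\Gamma=1$.

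The density of $\mu$ is radially nonincreasing, so $Q(\tau)\le1-(1+\tau)^{-d}\le d\tau$. The density of $\log R$ is log-concave, so its concentration function is concave and equals its total variation distance from the corresponding translate. Thus

$$\operatorname{TV}(T,T/(1+\tau))=Q(\tau),\qquad Q(a\tau)\le aQ(\tau)\quad(a\ge1).\tag{3.1}$$

Corollary 2.2 applies to $\xi=T$ for every $\eta$. Condition (a) holds because the density at $x$ is at most $1/\operatorname{vol}(|x|B)$. Condition (b) follows from the one-dimensional facts, since $\operatorname{TV}(T+u,T)$ is the measure of a central slab of width $|u|$.

**PROOF OF PROPOSITION 1.2 UNDER (S).** Let $\theta<\infty$, and put

$$\tau=\max(e^{14\eta}\tau_n,d^{-2}),\qquad\delta=(2\tau)^{d/2}e^{-6\eta d}\ge e^{\eta d}/n.$$

Let $U'$ be the ball on which the density of $\mu$ is at least $e^{-2\eta d}(2\pi e)^{-d/2}$. The part of $e^\eta\sqrt d\,B$ outside $U'$ has measure at most $e^{-\eta d}$, so $\mu(U')\to1$. Corollary 2.2, applied to $V\cap U'$, gives

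$$P\{q_\mu(V,T/(1+\tau))\ge\delta\}\ge\mu(V)-o(1),$$

uniformly in $V$. By (3.1), $W(\delta)\le Q(\tau)+o(1)\le e^{14\eta}\Gamma_n+o(1)$. Now take $\eta$ small. ∎

The lower bound uses a covering by balls in the manner of Elekes (1986). Thin shells were used for a related purpose by Giladi, Huang, Schütt and Werner (2020).

**PROOF OF PROPOSITION 1.3 UNDER (S).** Take $g(x)=|x|^2$ and $\Delta=2e^{-4\eta}d\tau_n$. Then $g(p\,|\,x)=|p-x|^2$. With $U$ as in Corollary 2.2, a ball of radius $\sqrt\Delta$ meets $U$ in measure at most $e^{\eta d}(\Delta/d)^{d/2}=e^{-\eta d}/n$. This gives (i).

The fourth moment bound for $R$ gives $\operatorname{sd}(R^2)\le C\sqrt d\operatorname{sd}(R)$. If $\theta=\infty$, this is $o(\Delta)$, and (ii) and (iii) follow.

Let $\theta<\infty$, so that $\tau_n\to0$. Consider the shells $\{a<|x|\le(1+e^{-5\eta}\tau_n)a\}$. If $a\le e^{\eta/4}\sqrt d$, then $g$ varies by less than $\Delta$ on the shell. The shells with larger $a$ have measure $o(1)$. By (3.1), a suitable $r$ therefore has

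$$\mu\{r-\Delta<g\le r\}\ge e^{-5\eta}\Gamma_n-o(1),$$

which gives (ii). Finally, the density bound for $R$ gives $\Gamma_n\le2\sqrt d\,\tau_n/\operatorname{sd}(R)+o(1)$. Since $\Gamma>0$, we get $\operatorname{sd}(R^2)=O(d\tau_n)=O(\Delta)$, which is (iii). ∎

## 4. Product designs

Assume (P). Contracting the cube by a factor $1+\tau$ moves mass of order $d\tau$, which is too much. We shall write $\mu$ as an exact mixture of small, nearly normal laws, and contract each about its own center. The effects largely cancel, and a variational problem selects the sizes of the components.

Write $\|v\|^2=\int_0^1v^2/f$, and let $\kappa_0$ be the supremum in (1.2).

**LEMMA 4.1.** *We have $0<\kappa_0<\infty$. For each $\eta>0$ there is a $u\in C^2(R)$, positive on $(0,1)$, zero elsewhere, and a multiple of $x^3(1-x)^3$ near the ends of $(0,1)$, such that*

$$\|u''\|<e^\eta\kappa_0\exp\int f\log(u/f).\tag{4.1}$$

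**PROOF.** Let $\mathcal U$ consist of the $u\ge0$ on $[0,1]$ with $u''\in L^2$ and $u=u'=0$ at both ends. For $u\in\mathcal U$, the Cauchy–Schwarz and Jensen inequalities give

$$\|u''\|\operatorname{sd}_f(\psi)\ge\int u''\psi=\int u\psi''\ge\exp\int f\log(u\psi''/f).\tag{4.2}$$

So $\kappa_0<\infty$, and positivity is clear.

The functional $\frac12\|u''\|^2-\int f\log u$ attains its minimum on $\mathcal U$. Indeed, $\max u\le C\|u''\|$, so a minimizing sequence has a subsequence that converges uniformly, with second derivatives converging weakly, and Fatou's lemma applies. Let $u$ be a minimizer and put $\psi=u''/f$. Comparison with multiples of $u$ gives $\int f\psi^2=\|u''\|^2=1$. Comparison with $u+t\zeta$, for a test function $\zeta\ge0$ and $t\downarrow0$, gives $\psi''\ge f/u$ as distributions on $(0,1)$.

Stretch $\psi$ slightly about $1/2$ and mollify it. This produces smooth $\psi_i\to\psi$ in $L^2[0,1]$, with the $\psi_i''$ bounded below by a positive constant and $\liminf\psi_i''\ge f/u$. By Fatou's lemma, $\kappa_0\ge\exp\int f\log(f/u)$. So $u$ satisfies (4.1).

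Finally, approximate $u$, with second derivatives converging in $L^2$, by nonnegative smooth functions supported in $(0,1)$, and add a fixed small multiple of $x^3(1-x)^3$. By dominated convergence the strict inequality (4.1) survives. ∎

For the uniform density, using $u=x^2(1-x)^2$ in (4.2) and approximations to $\psi=-\log(x(1-x))$ in (1.2) gives $1.23<\kappa<1.43$.

**LEMMA 4.2.** *Let $m\ge6$ be even, let $\xi_1$ be the standardized sum of $m$ i.i.d. uniform variables, and let $\eta>0$. There is a countably valued pair $(A,S)$, independent of $\xi_1$, with $S>0$, $E|\log S|<\infty$, and $\sup S$ as small as we please, such that:*

(i) *$A+S\xi_1$ has density $f$;*

(ii) *the density $f_\tau$ of $A+S\xi_1/(1+\tau)$ vanishes off $[0,1]$, and $\|(f_\tau-f)/\tau-\dot f\|\to0$ as $\tau\downarrow0$, for a function $\dot f$ with*

$$\|\dot f\|\le e^\eta\kappa_0\bar s^2,\qquad\bar s=\exp E\log S.$$

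**PROOF.** Let $b=b^{(m)}$ be the density of a sum of $m$ independent uniforms on $[-\frac12,\frac12]$, and let $v=m/12$ be its variance. Call $\ell^{-1}b((x-a)/\ell)$ a *bump of mesh $\ell$*. We use the standard B-spline identities

$$\sum_ib(x-i)=1,\qquad b(x)=2^{1-m}\sum_{i=0}^m\binom mi\,b(2x-i+m/2),\tag{4.3}$$

and the fact that $b''$ is the central second difference of $b^{(m-2)}$.

*Step 1: an exact mixture.* Let $c_{l,i}$ be the infimum of $f$ on the support of $b(2^lx-i)$, and put $f^{(l)}(x)=\sum_ic_{l,i}b(2^lx-i)$. Then $f^{(l)}\le f$ and $\int(f-f^{(l)})\le C2^{-l}$.

When $f^{(l)}$ is expanded by (4.3), the coefficient of $b(2^{l+1}x-i')$ is an average of numbers $c_{l,i}\le c_{l+1,i'}$. So $f^{(l+1)}-f^{(l)}$ is a nonnegative combination of bumps of mesh $2^{-l-1}$. For each $L$ we obtain a mixture of bumps supported in $[0,1]$:

$$f=f^{(L)}+\sum_{l\ge L}(f^{(l+1)}-f^{(l)})=\sum_j\pi_jb_j\quad\text{a.e.}$$

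Let $\ell_j$ be the mesh of $b_j$. For $l>L$, the bumps of mesh $2^{-l}$ have total weight $O(2^{-l})$.

Take $u$ from Lemma 4.1. Put $\alpha_j=u(i2^{-L})/c_{L,i}$ if $b_j$ is the $i$th bump of $f^{(L)}$, and $\alpha_j=\ell_j^3$ for the finer bumps. As $L\to\infty$,

$$\sum_j\pi_j\alpha_jb_j''\to u''\ \text{uniformly},\qquad\sum_j\pi_j\log\alpha_j\to\int f\log(u/f).\tag{4.4}$$

To see this, note first that the finer bumps contribute $O(2^{-L})$ and $O(L2^{-L})$ to the two sums. Summation by parts shows that the second derivative of $\sum_iu(i2^{-L})b(2^Lx-i)$ tends uniformly to $u''$. The boundedly many nonzero terms with $c_{L,i}=0$ contribute $O(2^{-L})$ to it, since $u$ vanishes to third order at the ends. The second limit in (4.4) is a limit of Riemann sums with logarithmic singularities at the ends.

By (4.1) we can therefore fix $L$ so that

$$\Bigl\|\sum\pi_j\alpha_jb_j''\Bigr\|<e^\eta\kappa_0\exp\sum\pi_j\log\alpha_j.\tag{4.5}$$

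*Step 2: subdivision.* Divide the range of each of the $m$ uniforms into $N$ equal parts. This writes $b$ as a finite mixture of bumps of mesh $1/N$. Contract each of these about its center by the factor $1+\tau$, and let $\dot b_N$ be the derivative of the resulting density at $\tau=0$.

Put $\chi(\omega)=\sin(\omega/2)/(\omega/2)$ and $z=\omega/2N$. The Fourier transform of $N^2\dot b_N$ is

$$mN^2(1-z\cot z)\,\chi(\omega)^m.$$

It tends to $v\omega^2\chi^m$ as $N\to\infty$. It is also bounded by the integrable function $m\omega^2|\chi|^{m-1}$. For this bound use $|1-z\cot z|\le z^2$ when $|z|\le1$, and $|\sin Nz|\le N|\sin z|$ otherwise. Hence $N^2\dot b_N\to-vb''$ uniformly.

For $s>0$, subdivide $b_j$ using $N_j=\lceil\ell_j(v/s\alpha_j)^{1/2}\rceil$. As $s\to0$, we have $N_j\to\infty$ and the new bumps have variance $(1+o(1))s\alpha_j$, uniformly in $j$. Let $(A,S)$ be the mean and standard deviation of a bump drawn from the resulting mixture. Then (i) holds, $\sup S\to0$, and

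$$\bar s^2/s\to\exp\sum\pi_j\log\alpha_j.$$

Let $\dot f$ be the termwise derivative of $f_\tau$ at 0. Since $\sum\pi_j\alpha_j\ell_j^{-3}<\infty$, we have $\dot f/s\to-\sum\pi_j\alpha_jb_j''$ uniformly. For small $s$, (4.5) gives the bound in (ii).

*Step 3: differentiability.* Let $p$ be the density of $\xi_1$, and put

$$r_\tau(x)=\frac{(1+\tau)p((1+\tau)x)-p(x)}\tau-(xp(x))'.$$

Applying Cauchy–Schwarz across the mixture gives $\|(f_\tau-f)/\tau-\dot f\|^2\le\int r_\tau^2/p$. At distance $t$ from an end of its support, $p$ is of order $t^{m-1}$, while $r_\tau=O(t^{m-2})$ uniformly in $\tau\le1$. Outside the support $r_\tau=0$. So the integral tends to zero by dominated convergence. ∎

**PROOF OF PROPOSITION 1.2 UNDER (P).** The case $\theta=\infty$ is clear. Let $\theta<\theta'<\infty$ and $\eta\in(0,1)$. By the entropic central limit theorem (Barron (1986)), we can choose $m$ so that the entropy of $\xi_1$ exceeds $\frac12\log(2\pi e)-\eta$. A vector $\xi$ of $d$ independent copies of $\xi_1$ then satisfies condition (a) of Corollary 2.2, by the law of large numbers. It satisfies (b) because $\xi_1$ is bounded and has finite Fisher information.

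Take $(A,S)$ from Lemma 4.2, with $S$ so small that $\log f$ varies by at most $\eta/2$ on the support of each bump. Using independent copies $(A_i,S_i)$, write

$$T=(A_i+S_i\xi_i)_{i\le d},\qquad T^\tau=(A_i+S_i\xi_i/(1+\tau))_{i\le d}.$$

Given the pairs $(A_i,S_i)$, the point $T$ ranges over a box $J$. With probability tending to one, $\prod S_i\ge\bar s^de^{-\eta d}$ and the density of $\mu$ is at least $e^{-(h+\eta)d}$ throughout $J$.

Put $\tau=t/\sqrt d$, where $t=e^{12\eta+2h}\theta'/(4\pi e\bar s^2)$, and put

$$\delta=(4\pi e\tau\bar s^2e^{-2h})^{d/2}e^{-6\eta d}=(\theta'/\sqrt d)^{d/2}.$$

Then $n\delta=(\theta'/\theta_n)^{d/2}$ grows at least exponentially in $d$. Apply Corollary 2.2, conditionally on the pairs, to the affine preimage of $V\cap J$. We get

$$P\{q_\mu(V,T^\tau)\ge\delta\}\ge\mu(V)-o(1)$$

uniformly in $V$. Hence $W(\delta)\le\operatorname{TV}(T,T^\tau)+o(1)$.

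Since $f$ is bounded below on $[0,1]$, Lemma 4.2(ii) shows that $f_\tau$ is differentiable in quadratic mean at 0, with Fisher information $\|\dot f\|^2$. By local asymptotic normality (van der Vaart (1998), Lemma 25.14), the log likelihood ratio $\Lambda$ of $T^\tau$ to $T$ converges in law under $\mu$ to $N(-a^2/2,a^2)$, where $a=t\|\dot f\|\le e^{13\eta}\kappa\theta'$. Thus

$$\operatorname{TV}(T,T^\tau)=E(1-e^\Lambda)^+\to\Psi(a).$$

Now take $\eta$ small and $\theta'$ near $\theta$. ∎

**PROOF OF PROPOSITION 1.3 UNDER (P).** Fix $0<a<\kappa\theta$. Choose $\psi$ as in (1.2), with $\operatorname{sd}_f(\psi)=1$, such that

$$\kappa_\psi:=\frac{e^{2h}}{4\pi e}\exp\int f\log\psi''$$

satisfies $a<\kappa_\psi\theta$. Extend $\psi$ to a differentiable convex function on $R$. Put $g(x)=\sum\psi(x_i)$, $\Delta=a\sqrt d$ and $r=Eg(T)+\Delta/2$. The measure in (ii) tends to $\Psi(a)$ by the central limit theorem, and the ratio in (iii) equals $1/a$. So (ii) and (iii) hold when $a$ is near enough to $\kappa\theta$, or large enough if $\theta=\infty$.

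For (i), put $\lambda=d/2\Delta$, which tends to infinity. Since $\psi''$ is continuous and positive, Laplace's method gives

$$\int_0^1e^{-\lambda\psi(p\,|\,x)}\sqrt{\psi''(x)}\,dx\le(1+o(1))\sqrt{2\pi/\lambda},$$

uniformly in $p\in[0,1]$. By the law of large numbers there are sets $U$ with $\mu(U)\to1$ on which

$$\prod_i\frac{f(x_i)}{\sqrt{\psi''(x_i)}}\le(4\pi e\kappa_\psi)^{-d/2}e^{o(d)}.$$

For every $p\in[0,1]^d$, it follows that

$$n\,\mu\{x\in U:g(p\,|\,x)\le\Delta\}\le n\,e^{\lambda\Delta+o(d)}\Bigl(\frac{2\pi/\lambda}{4\pi e\kappa_\psi}\Bigr)^{d/2}=e^{o(d)}\Bigl(\frac a{\kappa_\psi\theta_n}\Bigr)^{d/2}\to0.$$

This gives (i), and the proof of Theorem 1.1 is complete. ∎

## 5. Convex regression

Suppose we observe $Y_k=F(T_k)+X_k$, where $F=F_n$ is a convex function on $R^d$. Let $\hat F$ minimize $\sum(Y_k-\phi(T_k))^2$ over all convex $\phi$. For fixed $d$, Seijo and Sen (2011) proved consistency, and Kur, Gao, Guntuboyina and Sen (2020) studied rates. We identify a function with its vector of values at the design points, and write $\langle a,b\rangle_n=n^{-1}\sum a_kb_k$, with norm $\|\cdot\|_n$.

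**THEOREM 5.1.** *Let $d\to\infty$ and assume* (S) *or* (P)*. Assume* (0.2) *with $0<EX_1^2<\infty$, and let $\sup_nEF_n(T)^2<\infty$. Then $\|\hat F-F\|_n\to0$ in probability if and only if $\Gamma_n\to0$. If $\theta_n\to\infty$, then $\|\hat F-Y\|_n\to0$ in probability.*

The criterion is the same for every such sequence of regression functions. It reads $n^{4/d}/d\to\infty$ for the normal law and the cube, and $n^{2/d}/d\to\infty$ for the ball.

**PROOF.** The vector $\hat F$ is the projection of $Y$ on the closed convex cone of value vectors of convex functions. Hence $\|\hat F\|_n\le\|Y\|_n=O_P(1)$, and for every convex $\phi$,

$$\|\hat F-F\|_n^2\le\langle X,\hat F-F\rangle_n,\qquad\langle\hat F-F,\phi\rangle_n\ge\langle X,\phi\rangle_n.\tag{5.1}$$

Suppose that $\Gamma_n\to0$. Chebyshev's inequality, applied conditionally on $X$, gives $\langle X,F\rangle_n\to0$ in probability. The truncation of $\hat F$ to $[-b,b]$ is

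$$\hat F^b=b-\int_{-b}^b1\{\hat F\le a\}\,da,$$

and the sets $\{\hat F\le a\}$ are convex. By Theorem 1.1, applied to $X$ and $-X$, we have $\langle X,\hat F^b\rangle_n\to0$. The proportion of points with $|\hat F|>b$ is at most $\|Y\|_n^2/b^2$, so

$$|\langle X,\hat F-\hat F^b\rangle_n|\le\|Y\|_n\Bigl(\|X1\{|X|>\sqrt b\}\|_n^2+\|Y\|_n^2/b\Bigr)^{1/2}.$$

Letting $n\to\infty$ and then $b\to\infty$ in the first inequality of (5.1) proves consistency.

If $\Gamma_n\not\to0$, pass to a subsequence on which Proposition 1.3 applies. By (1.4), for every $\beta\in[0,1]^n$ there is a convex function $\phi_\beta$ with

$$\phi_\beta(T_k)=\frac{g(T_k)-Eg(T)}\Delta+\beta_k1\{k\in I\}.$$

Take $\beta_k=1\{X_k>0\}$. By Proposition 1.3(iii) and the independence of $X$ from the design, $\|\phi_\beta\|_n=O_P(1)$ and $\langle X,\phi_\beta\rangle_n\to EX_1^+>0$ in probability. The second inequality of (5.1) then rules out consistency.

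Finally let $\theta_n\to\infty$. Let $X^b$ be the truncation of $X$ to $[-b,b]$, and take $\beta_k=(X_k^b+b)/2b$. Comparing $\hat F$ with the convex function $F+2b\phi_\beta-b$ gives

$$\|Y-\hat F\|_n\le\|X-X^b\|_n+\frac{2b}\Delta\|g-Eg(T)\|_n+2b\,(1-|I|/n)^{1/2}.$$

By Proposition 1.3(iii), the limit superior of the expectation of the right side is at most $(E(X_1-X_1^b)^2)^{1/2}+2b\varepsilon$. Let $\varepsilon\to0$ and then $b\to\infty$. ∎

The errors in Theorem 1.1 are additive, so it gives no rate once $\Gamma_n\to0$. We also do not know the form of $\Gamma_n$ for a general log-concave design.

## References

[1] Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

[2] Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probability* **14** 336–342.

[3] Bobkov, S. G. (2003). Spectral gap and concentration for some spherically symmetric probability measures. *Lecture Notes in Math.* **1807** 37–43.

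[4] Bonnet, G., Kabluchko, Z. and Turchi, N. (2021). Phase transition for the volume of high-dimensional random polytopes. *Random Structures Algorithms* **58** 648–663.

[5] Brazitikos, S. and Chasapis, G. (2024). Sharp estimates for the Cramér transform of log-concave measures and geometric applications. Preprint.

[6] Chen, X., Freilich, A., Servedio, R. A. and Sun, T. (2017). Sample-based high-dimensional convexity testing. arXiv:1706.09362.

[7] Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory* **10** 227–236.

[8] Dyer, M. E., Füredi, Z. and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures Algorithms* **3** 91–106.

[9] Elekes, G. (1986). A geometric inequality and the complexity of computing volume. *Discrete Comput. Geom.* **1** 289–292.

[10] Giladi, O., Huang, H., Schütt, C. and Werner, E. M. (2020). Constrained convex bodies with extremal affine surface areas. *J. Funct. Anal.* **279** 108531.

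[11] Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41** 167–172.

[12] Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[13] Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2020). Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.

[14] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[15] Meyer, M. and Pajor, A. (1990). On the Blaschke–Santaló inequality. *Arch. Math.* **55** 82–93.

[16] Meyer, M. and Werner, E. (1998). The Santaló-regions of a convex body. *Trans. Amer. Math. Soc.* **350** 4569–4591.

[17] Naszódi, M., Nazarov, F. and Ryabogin, D. (2020). Fine approximation of convex bodies by polytopes. *Amer. J. Math.* **142** 809–820.

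[18] Pivovarov, P. (2007). Volume thresholds for Gaussian and spherical random polytopes and their duals. *Studia Math.* **183** 15–34.

[19] Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* **21** 291–300.

[20] Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

[21] Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. *Ann. Statist.* **39** 1633–1657.

[22] Smythe, R. T. (1980). Maxima of partial sums and a monotone regression estimator. *Ann. Probability* **8** 630–635.

[23] Stute, W. (1977). Convergence rates for the isotrope discrepancy. *Ann. Probability* **5** 707–723.

[24] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
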